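\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Recommendation Trees in the White Space: Approximate Capacity of Spectrum Access with Relayed Social Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social recommendation aided distributed spectrum access (DSA), secondary users tell their friends the state of the channel they have just sensed. Making the best use of these reports is a decentralized restless bandit problem. We determine its capacity region within a factor $O(\log N)$ for $N$ users. The result holds for every social graph, every unit disk interference graph, user-specific rates, and any number of independent two-state Markov channels with arbitrary known statistics. Users are cooperative, decide when to contend, act only on recommendations and a shared random seed, and may relay recommendations at one hop per slot. We show that, up to the logarithmic factor, every protocol can be replaced by a random schedule of fixed \emph{recommendation trees}, along which an idle channel is sensed again as the news of it spreads. The factor is tight for this characterization up to $O(\log\log N)$. For weighted sum throughput we obtain an $O(\log^2N)$-approximate protocol in quasi-polynomial time, and an $O(N^{\epsilon})$-approximate one in polynomial time for each fixed $\epsilon>0$. If the social diameter is at most half the coherence time of every channel, a constant fraction of the centralized optimum is attainable in polynomial time. In contrast, the one-step Nash policy can lose a factor $\Omega(N)$.
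\end{abstract}

\section{Introduction}

Distributed spectrum access (DSA) lets secondary users transmit on licensed channels while the primary users are silent. A secondary user can sense only one channel at a time, but channel states persist, so the recent observations of other users are valuable. Chen, Gong, Yang and Zhang \cite{CGYZ} proposed that users share these observations with their social friends. In their model a social graph determines who learns what, and an interference graph determines who can use a channel together.

The basic question is how much throughput a given social graph makes possible, and how to obtain it. Three features make this hard: (1) the channels keep changing while unobserved; (2) each user has a different view of them; (3) a channel choice affects both the interference that a user causes and the information that its friends receive. General decentralized control problems of this type are NEXP-hard \cite{BGIZ}. The authors of \cite{CGYZ} therefore set the dynamic problem aside and played a Nash equilibrium of the one-slot game, supporting this choice by simulation.

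In this paper we solve the cooperative dynamic problem approximately on arbitrary social graphs. We keep the channel and interference models of \cite{CGYZ}. We allow users to relay recommendations at one hop per slot, to share a random seed, and to decide when to contend. Channel statistics are known.

Relaying alone does not settle the problem, because a recommendation loses its value exponentially with age. A user may hold many stale recommendations and still be able to test only one. Intermediate users can help by sensing recommended channels again, which turns many stale reports into a few fresh ones. Our main finding is that, up to a logarithmic factor, this is all that a protocol can accomplish, and that it can be planned in advance for each channel.

\subsection{Summary of Main Contributions}

In the model of Section \ref{sec:model}, we prove the following.
\begin{itemize}
\item \emph{Approximate Capacity Region}: The capacity region is within a factor $O(\log N)$ of a polytope of fractional packings of recommendation trees (Theorem \ref{thm:cap}). The factor does not depend on the graphs, the number of channels, their statistics, or the rates. The upper bound covers protocols with unlimited memory and arbitrary messages between friends.

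\item \emph{Approximation Algorithms}: For $1\le J\le\lceil\log_2 4N\rceil$, we compute an $O(J^2N^{1/J})$-approximate protocol for weighted sum throughput, in time $N^{O(J)}$ times a polynomial in the input size (Theorem \ref{thm:alg}). When the social diameter is small compared with the channel coherence times, we obtain a constant fraction of the centralized optimum in polynomial time (Theorem \ref{thm:diam}).

\item \emph{Limits of Simpler Approaches}: The gap between the polytope and the capacity region can be $\Omega(\log N/\log\log N)$, and trees of bounded depth can lose a polynomial factor (Theorem \ref{thm:gap}). The one-step Nash policy can lose a factor $\Omega(N)$, even with a complete social graph and identical channel dynamics (Proposition \ref{prop:nash}).
\end{itemize}

\subsection{Related Work}

Li \cite{Li} introduced channel recommendation. Chen, Huang and Li \cite{CHL} optimized the probability of following a recommendation when all users hear one another. General social graphs were introduced in \cite{CGYZ}, whose theorems concern the one-slot game and a learning rule, and do not bound the loss against the dynamic optimum.

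The closest approximation result is that of Guha, Munagala and Shi \cite{GMS}. Using Whittle's relaxation \cite{Whittle}, they obtained a $(2+\epsilon)$-approximation for one controller and heterogeneous, positively correlated two-state channels, and they also treated multiple plays. Their controller sees all past observations. We allow an arbitrary network of delays, user-specific rates and spatial reuse, at the cost of larger factors. Work on decentralized restless bandits \cite{LLZ} and on bandits over social networks \cite{KJG} studies regret against the arms with the best mean rewards, a benchmark that does not exploit channel memory. We know of no earlier approximation of the dynamic optimum on arbitrary social graphs.

Several of our tools are established. Replacing per-slot constraints by average ones is Whittle's idea. Scaling down a fractional solution and dropping conflicts is rounding with alterations \cite{BKNS}. Approximate separation for packing problems appears in \cite{CV,JMS}. Our separation routine is a Lagrangian variant of the recursive greedy method for directed Steiner trees \cite{Charikar} and their submodular generalizations \cite{CZ,GN}. The main new step is the reduction of an arbitrary decentralized adaptive protocol to shallow fixed trees (Lemmas \ref{lem:decomp} and \ref{lem:short}).

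\section{System Model}\label{sec:model}

There are $N\ge2$ secondary users and $M$ channels, and time is divided into slots $t=1,2,\dots$. Throughout, $H=\lceil\log_2 4N\rceil$ and $0^0=1$.

\subsection{Physical Graph Model}

(1) \emph{Channel state}: The channels are independent stationary two-state Markov chains, common to all users. Channel $m$ moves from busy to idle with probability $\lambda_m\in(0,1]$, and from idle to busy with probability $\mu_m\in[0,1]$. We call $1/(\lambda_m+\mu_m)$ its coherence time, and put
\[
\gamma_m=\frac{\lambda_m}{\lambda_m+\mu_m},\qquad
\rho_m=\max\{0,1-\lambda_m-\mu_m\},\qquad
h_m=\Big\lceil\frac{1}{2(1-\rho_m)}\Big\rceil .
\]
Here $\gamma_m$ is the idle probability. Bernoulli's inequality and the definition of $h_m$ give
\begin{equation}\label{eq:h}
\rho_m^{h_m-1}\ge\frac12,\qquad \frac1{1-\rho_m}\le2h_m .
\end{equation}

(2) \emph{Channel throughput}: Users are points in the plane, and two users interfere if their distance is at most $\delta$. A transmission of user $n$ on an idle channel $m$ succeeds if no interfering user transmits on $m$ in that slot. It then earns $B_m^n\ge0$.

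(3) \emph{Cells}: We divide the plane into half-open squares of side $\delta/\sqrt2$. The users in a nonempty square form a \emph{cell}. We assign nine colors to the cells according to their two grid coordinates modulo $3$. Users in one cell interfere with each other. Users in different cells of the same color do not.

\subsection{Social Graph Model}

The social graph $\mathcal G^s$ is an arbitrary graph on the users, with hop distance $d(u,n)\in\{0,1,\dots,\infty\}$. Friends communicate once, at the end of each slot. An observation of user $u$ can thus influence user $n$ after
\[
D(u,n)=\max\{1,d(u,n)\}
\]
slots. The function $D$ satisfies the triangle inequality.

\subsection{Social Recommendation Aided DSA}

In each slot a user senses one channel and, if it is idle, may transmit on it. We call the pair $(n,t)$ of a user and a slot an \emph{access}. Its \emph{recommendation} consists of the sensed channel and its state. Its \emph{cone} is the set of accesses $(u,s)$ with $s+D(u,n)\le t$.

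\begin{defn}
A \emph{protocol} specifies, for each access, the channel to sense and whether to transmit if it is idle. Both are functions of the recommendations in the cone and of a shared random seed that is independent of the channels. The throughput of a user is the limit inferior of its expected average earnings. The \emph{capacity region} $\Lambda$ consists of the nonnegative vectors dominated by the throughput vector of some protocol.
\end{defn}

This definition includes private randomization, fixed contention probabilities, and arbitrary messages computed from the observations. Collisions are not used as a separate source of information. If $\mathcal G^s$ is complete, protocols are the same as centralized controllers that see all past sensing results.

\section{Social Recommendation Aided DSA: The Capacity Region}

\subsection{Problem Formulation}

We describe the capacity region through fixed plans for following up one observation of an idle channel.

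\begin{defn}
A \emph{recommendation tree} $T$ on channel $m$ is a finite rooted tree whose nodes are distinct pairs $e=(u(e),\tau(e))$ of a user and an integer \emph{age}. The root has age $0$. Every other node $e$, with parent $\bar e$, satisfies
\[
\tau(e)-\tau(\bar e)\ge D(u(\bar e),u(e)).
\]
Some nodes are \emph{marked}, at most one for each cell and age. The tree is \emph{short} if $\rho_m^{\tau(e)}>2^{-H}$ at all nodes. Its \emph{depth} is the largest number of edges on a path from the root.
\end{defn}

The root user samples the channel. Each later node senses it again if its parent found it idle, and marked nodes also transmit. Accordingly we define
\begin{align*}
r_n(T)&=\gamma_mB_m^n\sum_{e\text{ marked},\,u(e)=n}\rho_m^{\tau(e)},\\
\sigma^0_n(T)&=\mathbf 1\{n\text{ is the root user}\},\qquad
\sigma^+_n(T)=\gamma_m\sum_{e\text{ non-root},\,u(e)=n}\rho_m^{\tau(\bar e)}.
\end{align*}
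The \emph{sensing load} on user $n$ is $\sigma_n=\sigma_n^0+\sigma_n^+$. The \emph{cell load} $k_{C,m}(T)$ is the number of marked nodes whose user lies in cell $C$. It is zero if $T$ is on a channel other than $m$.

A \emph{schedule} is a finitely supported family $x=(x_T)$ of nonnegative rates. All these quantities extend linearly to schedules. Let $\mathcal R$ be the set of vectors $r\ge0$ such that $r\le r(x)$ for some schedule $x$ of short trees of depth at most $H$ with
\[
\sigma_n(x)\le1\quad\text{for all }n,\qquad k_{C,m}(x)\le H\quad\text{for all }C,m.
\]
There are finitely many short trees, so $\mathcal R$ is a polytope.

\begin{thm}\label{thm:cap}
For every instance of the model in Section \ref{sec:model},
\[
\frac{1}{90H}\,\mathcal R\subseteq\Lambda\subseteq8\,\mathcal R .
\]
\end{thm}

\subsection{DSA Using Recommendation Trees}

Algorithm \ref{alg:run} turns a schedule into a protocol. A node $e$ of a tree launched in slot $t$ is \emph{due} at user $u(e)$ in slot $t+\tau(e)$. By induction on time, each user can determine its requests from the seed and its cone. The only messages are therefore recommendations.

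\begin{algorithm}[t]
\caption{DSA from a schedule $x$ of depth at most $J$, with sensing loads at most $K_1$ and cell loads at most $K_2$}\label{alg:run}
\begin{algorithmic}[1]
\State \textbf{set} $\varepsilon=1/\big(2(J+1)K_1+2K_2\big)$. Draw all choices below independently from the seed.
\State \textbf{launch} each tree $T$ in each slot with probability $\varepsilon x_T$.
\State \textbf{toss} a coin for each non-root node $e$ of each launch, with heads probability $\rho_m^{g}/(\gamma_m+(1-\gamma_m)\rho_m^{g})$, where $m$ is the channel and $g=\tau(e)-\tau(\bar e)$. Roots always have heads.
\Loop{ for each slot $t$ and each user in parallel:}
\State call a due node \emph{requested} if it is a root or its parent was confirmed.
\State \textbf{sense} the lowest-numbered channel with a requested node (channel $1$ if there is none).
\State if it is idle, \textbf{confirm} the requested nodes on this channel that have heads.
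\State \textbf{transmit} if a marked node has just been confirmed and the user's cell has color $t\bmod 9$.
\State \textbf{send} the new recommendation to all friends and relay those received.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:run}
Algorithm \ref{alg:run} gives every user $n$ a throughput of at least $r_n(x)/\big(36((J+1)K_1+K_2)\big)$.
\end{lem}

\begin{proof}
Consider an \emph{ideal} process with the same launches, coins and channel states, in which a user senses all requested channels at once. Every real request or confirmation is also an ideal one. If $\rho_m>0$, an idle channel is idle $g$ slots later with probability $\gamma_m+(1-\gamma_m)\rho_m^g$. With the coins, a node $e$ of a launched tree is thus ideally confirmed with probability exactly $\gamma_m\rho_m^{\tau(e)}$. This also holds if $\rho_m=0$. Hence the expected number of ideal requests at a given user and slot is at most $\varepsilon K_1$.

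Fix a tree $T$ on channel $m$, a marked node $e$, and a launch slot for which $e$ is due in a slot of its cell's color. Let $E$ be the event that this launch occurs and $e$ is ideally confirmed. Then $\Pr(E)=\varepsilon x_T\gamma_m\rho_m^{\tau(e)}$. There are two possible obstructions:
\begin{enumerate}
\item a node on the path from the root to $e$ shares its user and slot with an ideal request on another channel;
\item another launch on channel $m$ has a marked node due in the same cell and slot as $e$.
\end{enumerate}
The first depends only on the states, launches and coins of other channels, and has probability at most $(J+1)\varepsilon K_1$. The second depends only on other launch decisions, and has probability at most $\varepsilon K_2$. Each is independent of $E$. Given $E$, neither occurs with probability at least $1/2$.

In that case all nodes on the path are really confirmed, and $u(e)$ transmits. Nobody else in its cell transmits on $m$, and all other transmitting cells have the same color. So the transmission succeeds. No success is counted twice, since two such nodes at one user and slot would obstruct each other. Summing over $T$ and $e$, user $n$ earns at least $\varepsilon r_n(x)/2$ in expectation in every sufficiently late slot of its color. One slot in nine has this color.
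\end{proof}

\subsection{Structural Property}

For the converse, we first express the throughput of any protocol exactly by a schedule.

\begin{defn}
A schedule $x$ is \emph{regular} if $\sigma_n^0(x)\le2$ and $\sigma_n^+(x)\le1$ for all $n$, and if for all cells $C$, channels $m$ and integers $a\ge0$,
\begin{equation}\label{eq:tail}
\sum_{T\text{ on }m}x_T\sum_{\substack{e\in T\text{ marked}\\ u(e)\in C,\ \tau(e)\ge a}}\rho_m^{\tau(e)}\le\rho_m^a .
\end{equation}
\end{defn}

\begin{lem}\label{lem:decomp}
For every protocol and every $L\ge1$, the vector of expected average earnings in slots $1,\dots,L$ equals $r(x)$ for some regular schedule $x$.
\end{lem}

Appendix \ref{app:decomp} contains the proof. The idea is to take each discovery of an idle channel and ask what the protocol would do if that channel stayed idle forever. The accesses that would follow up the discovery form a tree, which is independent of the channel's actual future. If the channel survives until a node of this tree, the children of that node cannot distinguish the real world from the imagined one, so they really do sense the channel.

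These trees may be very deep. The next lemma makes them short and shallow at no loss of throughput.

\begin{lem}\label{lem:short}
Let $x$ be regular and $1\le J\le H$. There is a schedule $y$ of short trees of depth at most $J$ with $r(y)=r(x)$, sensing loads at most $4\cdot2^{\lceil H/J\rceil}$, and cell loads at most $3H$. It uses only channels used by $x$.
\end{lem}

\begin{proof}
\emph{Step 1: truncation.} Delete all nodes with $\rho_m^{\tau(e)}\le2^{-H}$. A remaining node has \emph{level} $j\in\{0,\dots,H-1\}$ if $2^{-j-1}<\rho_m^{\tau(e)}\le2^{-j}$. Apply (\ref{eq:tail}) with $a$ the least age in a level. Each mark of that level has weight more than $\rho_m^a/2$, so the level contributes at most $2$ to a cell load. All cell loads are now at most $2H$.

\emph{Step 2: depth reduction.} Let $g=\lceil H/J\rceil$, and put the nodes of level $j$ in \emph{band} $\lfloor j/g\rfloor$. There are at most $J$ bands. For each non-root node $e$, take as its new parent the first node on the original path from the root to $\bar e$ that lies in the band of $\bar e$. By the triangle inequality, this gives a recommendation tree.

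Each new parent is the first node of its band on its path, so its own new parent, if any, lies in an earlier band. The depth is therefore at most $J$. Within a band, $\rho_m^\tau$ varies by a factor less than $2^g$. The sensing loads are thus at most $2+2^g$.

\emph{Step 3: restoring the deleted throughput.} Put
\[
z_{n,m}=\sum_{T\text{ on }m}x_T\sum_{\substack{e\text{ deleted and marked}\\u(e)=n}}\rho_m^{\tau(e)},
\qquad X_m=\sum_{T\text{ on }m}x_T .
\]
Regularity gives $\sum_mX_m\le2N$, and
\[
z_{n,m}\le\frac{2^{-H}X_m}{1-\rho_m},\qquad
\sum_m\gamma_mz_{n,m}\le\sigma_n^+(x)\le1,\qquad
\sum_{n\in C}z_{n,m}\le2^{-H}.
\]
The first bound holds because the nodes of one user in a tree have distinct ages. The third is (\ref{eq:tail}).

For each $n$ and $m$, consider the tree on $m$ with root $(n,0)$ and children $(n,1),\dots,(n,h_m-1)$, all marked. By (\ref{eq:h}) it is short, and
\[
G_m:=\sum_{a=0}^{h_m-1}\rho_m^a\ge\frac{h_m}2\ge\frac1{4(1-\rho_m)} .
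\]
Adding this tree at rate $z_{n,m}/G_m$ restores the deleted throughput exactly. The added trees raise $\sigma_n^0$ by at most $4\cdot2^{-H}\cdot2N\le2$, raise $\sigma_n^+$ by at most $2\sum_m\gamma_mz_{n,m}\le2$, and raise each cell load by at most $2\cdot2^{-H}\le1$. Finally, $6+2^g\le4\cdot2^g$ and $2H+1\le3H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
Lemma \ref{lem:run} with $(J,K_1,K_2)=(H,1,H)$ gives the first inclusion, since $36(2H+1)\le90H$. Lemmas \ref{lem:decomp} and \ref{lem:short} with $J=H$ show that the average earnings of any protocol over any finite horizon lie in $8\mathcal R$. This set is compact and downward closed in the nonnegative orthant, so it contains their coordinatewise limit inferior.
\end{proof}

\section{Social Recommendation Aided DSA: Computing a Protocol}

For weights $w_n\ge0$, let $\mathrm{OPT}=\sup_{r\in\Lambda}w\cdot r$. All input numbers are rational and written in binary. Running times refer to computing the schedule that is passed to Algorithm \ref{alg:run}.

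\begin{thm}\label{thm:alg}
For every integer $1\le J\le H$, a protocol with weighted throughput $\Omega\big(\mathrm{OPT}/(J^2N^{1/J})\big)$ can be computed in time $N^{O(J)}$ times a polynomial in the input size. In particular, $J=H$ gives an $O(\log^2N)$-approximation.
\end{thm}

\begin{thm}\label{thm:diam}
There is an absolute constant $c>0$ with the following property. Let $\mathcal G^s$ be connected with diameter $\Delta$. In polynomial time one can compute a protocol whose weighted throughput is at least $c$ times the centralized optimum for the rates $\rho_m^{\Delta-1}B_m^n$. If $(\Delta-1)(\lambda_m+\mu_m)\le1/2$ for all $m$, this is at least $c/2$ times the centralized optimum for the true rates.
\end{thm}

Thus a sparse social graph is as good as a complete one, up to a constant, provided that news can cross it before the channels change.

\subsection{Reduction to Stars}

Let $\Delta\ge1$. Let $U$ be a set of users in distinct cells, each within distance $\Delta$ of a user $u$. The \emph{$\Delta$-star} $(m,u,U)$ is the tree on channel $m$ with unmarked root $(u,0)$ and marked children $(n,a)$, for $n\in U$ and $\Delta\le a<\Delta+h_m$. We store it as the triple $(m,u,U)$.

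To keep all numbers of polynomial length, we credit each $n\in U$ with the \emph{nominal throughput} $\hat r_n=\gamma_mB_m^n\rho_m^{\Delta}h_m/2$, and other users with zero. By (\ref{eq:h}), $\hat r\le r$. For trees not given as stars we set $\hat r=r$.

\begin{lem}\label{lem:star}
Let $x$ be a regular schedule, possibly for a different social graph on the same users. Suppose that in each of its trees every marked user is within distance $\Delta$ of the root user in $\mathcal G^s$. Then there is a schedule of single-node trees and $\Delta$-stars, on the same channels, with sensing loads at most $5$ and cell loads at most $2$. It gives each user, on each channel $m$, a nominal throughput at least $\rho_m^{\Delta-1}/4$ times the throughput under $x$.
\end{lem}

\begin{proof}
For each tree $T$ on $m$, keep its root alone, with its mark if any, at rate $x_T$. If $\rho_m=0$, this retains all the throughput. Otherwise let $u$ be the root user, and let $U_a$ be the set of users marked at age $a$. For each $a\ge1$ with $U_a\ne\emptyset$, add the star $(m,u,U_a)$ at rate $x_T\rho_m^{a-1}/(2h_m)$.

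By (\ref{eq:h}) these rates sum to at most $x_T$, so $\sigma_n^0\le4$. Now consider a mark $e=(n,a)$ of $T$ with $a\ge1$. It yields nominal throughput $x_T\gamma_mB_m^n\rho_m^{a+\Delta-1}/4$, as required. It contributes
\[
x_T\gamma_m\rho_m^{a-1}/2\le x_T\gamma_m\rho_m^{\tau(\bar e)}/2
\]
to $\sigma_n^+$, so $\sigma_n^+\le1/2$. It contributes $x_T\rho_m^{a-1}/2$ to its cell load. By (\ref{eq:tail}), applied at ages $0$ and $1$, the single-node trees contribute at most $1$ to each cell load and the stars at most $1/2$.
\end{proof}

\subsection{Computing Recommendation Trees}

We will need to find a tree whose value exceeds its price. For a set function $F$, write $F(A\mid S)=F(A\cup S)-F(S)$. We identify a tree with its vertex set inside $F$, and write $c(T)$ for the total cost of its arcs.

\begin{lem}\label{lem:grow}
Let $X$ be the vertex set of an acyclic digraph with nonnegative arc costs $c$. Let $F$ be monotone and submodular on $X$ with $F(\emptyset)=0$. Let $o\in X$, $c_0\ge0$, $J\ge1$ and $\alpha=3(J+1)$. With $|X|^{O(J)}$ operations and evaluations of $F$, one can do one of the following:
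\begin{enumerate}
\item find an out-tree $T$ rooted at $o$, of depth at most $J$, with $F(T)>c_0+c(T)$;
\item correctly conclude that $F(T^*)\le\alpha(c_0+c(T^*))$ for every out-tree $T^*$ rooted at $o$ of depth at most $J$.
\end{enumerate}
\end{lem}

\begin{algorithm}[t]
\caption{$\mathrm{Grow}(e,j,S)$, with thresholds $\theta_j=(1+1/J)^j$}\label{alg:grow}
\begin{algorithmic}[1]
\State \textbf{set} $T=\{e\}$.
\While{$j<J$ and, for some arc $(e,f)$, the tree $T'=\mathrm{Grow}(f,j+1,S\cup T)$ satisfies $F(T'\mid S\cup T)>\theta_{j+1}\big(c(e,f)+c(T')\big)$}
\State \textbf{attach} $T'$ below the root of $T$.
\EndWhile
\State \textbf{return} $T$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use Algorithm \ref{alg:grow}, temporarily allowing repeated copies of a vertex and counting costs with multiplicity. Every attachment adds a new vertex to $S\cup T$. So each call makes at most $|X|(|X|+1)$ direct recursive calls, which gives the time bound. Summing the attachment conditions shows that $T=\mathrm{Grow}(e,j,S)$ satisfies
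\begin{equation}\label{eq:surplus}
\theta_{j+1}c(T)\le F(T\mid S).
\end{equation}

We claim that if $F(T\mid S)\le\theta_j(c'+c(T))$ for some $c'\ge0$, then every tree $T^*$ rooted at $e$ of depth at most $J-j$ satisfies $F(T^*\mid S)\le\alpha(c'+c(T^*))$. We use downward induction on $j$. By (\ref{eq:surplus}),
\[
F(T\mid S)\le\theta_jc'+\frac J{J+1}F(T\mid S).
\]
Since $\theta_j<3$, this gives $F(T\mid S)\le\alpha c'$. Let $f$ range over the children of $e$ in $T^*$, with subtrees $T_f^*$; there are none if $j=J$. Each arc $(e,f)$ failed the test when the loop ended. Monotonicity, submodularity and the induction hypothesis now give
\[
F(T^*\mid S)\le F(T\mid S)+\sum_fF(T_f^*\mid S\cup T)
\le\alpha c'+\alpha\sum_f\big(c(e,f)+c(T^*_f)\big),
\]
which proves the claim.

Now run $T=\mathrm{Grow}(o,0,\emptyset)$. If $F(T)\le c_0+c(T)$, the claim gives the second outcome. Otherwise keep, for each non-root vertex, only the arc entering one of its shallowest copies. The result is an out-tree with the same vertex set and no greater cost or depth, which gives the first outcome.
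\end{proof}

\subsection{Solving the Packing Problem}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Call channel $m$ \emph{slow} if $h_m\ge N$, and \emph{fast} otherwise. Let $\mathcal T$ consist of the short trees of depth at most $J$ on fast channels, and the single-node trees and $N$-stars on slow channels. With $K_1=7\cdot2^{\lceil H/J\rceil}$ and $K_2=3H$, consider the linear program
\begin{equation}\label{eq:lp}
V=\max\big\{w\cdot\hat r(x):\ x\ge0\text{ supported on }\mathcal T,\ \sigma_n(x)\le K_1,\ k_{C,m}(x)\le K_2\big\}.
\end{equation}
Split a schedule from Lemma \ref{lem:decomp} into its fast and slow parts, both of which are regular. Apply Lemma \ref{lem:short} to the first and Lemma \ref{lem:star} with $\Delta=N$ to the second. This is allowed because the users of a tree lie in one component of $\mathcal G^s$. On slow channels $\rho_m^{N-1}\ge1/2$ by (\ref{eq:h}). Hence $V\ge\mathrm{OPT}/8$.

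The dual of (\ref{eq:lp}) minimizes $K_1\sum_n\pi_n+K_2\sum_{C,m}\eta_{C,m}$ over $\pi,\eta\ge0$, subject to
\begin{equation}\label{eq:dual}
w\cdot\hat r(T)-\eta\cdot k(T)\le\pi\cdot\sigma(T)\qquad(T\in\mathcal T).
\end{equation}
On a fast channel $\rho_m^a\le\exp(-a/(2N))$, so short trees have ages below $2NH$. All constraints (\ref{eq:dual}) therefore have polynomial encoding length. Given $(\pi,\eta)$, we show how to find a violated constraint or else certify that $(\alpha\pi,\eta)$ is feasible. We treat each channel $m$ and root user $u$ in turn.

If $m$ is slow, we check single-node trees directly. The most violated star is found by choosing in each cell $C$ the eligible user $n$ that maximizes
\[
w_n\gamma_mB_m^n\rho_m^{\Delta}h_m/2-\gamma_mh_m\pi_n-h_m\eta_{C,m},
\]
provided that this quantity is positive.

If $m$ is fast, let $X$ be the set of pairs $(n,a)$ with $\rho_m^a>2^{-H}$, so that $|X|\le2N^2H$. Put an arc from $(n',a')$ to $(n,a)$ if $a-a'\ge D(n',n)$, with cost $\pi_n\gamma_m\rho_m^{a'}$. Define
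\[
F(S)=\sum_{C,a}\ \max_{(n,a)\in S,\ n\in C}\big(w_n\gamma_mB_m^n\rho_m^a-\eta_{C,m}\big)^+ ,
\]
where an empty maximum is zero. This function is monotone and submodular. For a tree with node set $S$, it equals the largest value of the left side of (\ref{eq:dual}) over all markings. The right side is $\pi_u+c(T)$. Lemma \ref{lem:grow} with $o=(u,0)$ and $c_0=\pi_u$ thus gives the required test.

Let $v_0=\max_{n,m}w_n\gamma_mB_m^n$, which we may assume positive. One single-node tree has value $v_0$, and the cell constraints give $V\le NMK_2v_0$. For $v=2v_0,4v_0,\dots$, run the ellipsoid method on the dual constraints together with the requirement that the dual objective be at most $v$. We use the following standard fact \cite{GLS}. If each query of the method is answered by a violated inequality of polynomially bounded encoding length, then after polynomially many queries the returned inequalities are jointly infeasible.

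Each run therefore ends in one of two ways. Either our test certifies a point, and then $V\le\alpha v$. Or we obtain polynomially many trees on which, by duality, (\ref{eq:lp}) has a solution of value at least $v$. At the first certified $v$, we hold a schedule of value at least $v/2\ge V/(2\alpha)$.

By Lemma \ref{lem:run}, the approximation ratio is $O\big(\alpha(JK_1+K_2)\big)$. This is $O(J^2N^{1/J})$, because $2^H\le8N$ and $H\le J2^{H/J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diam}]
A centralized controller is a protocol for the complete social graph. Apply Lemma \ref{lem:decomp} to it, and then Lemma \ref{lem:star} with $\Delta$ the diameter of $\mathcal G^s$. Consider (\ref{eq:lp}) with $K_1=5$ and $K_2=2$, and with $\mathcal T$ consisting of the single-node trees and $\Delta$-stars on all channels. Its value is at least a quarter of the centralized optimum for the rates $\rho_m^{\Delta-1}B_m^n$.

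The test for stars above is exact, so the ellipsoid method solves this program in polynomial time. Lemma \ref{lem:run} with $J=1$ loses a further factor $432$. For the last assertion, note that $\rho_m^{\Delta-1}\ge1-(\Delta-1)(\lambda_m+\mu_m)$.
\end{proof}

\section{Further Discussions}

\subsection{Necessity of the Logarithm and of Deep Trees}

For one controller, enforcing the sensing constraint only on average costs a constant factor \cite{GMS}. On a social graph the cost can grow with $N$, because a channel must win the attention of many users in succession.

\begin{thm}\label{thm:gap}
For each integer $q\ge2$ there is an instance with $q^{4q}\le N\le2q^{4q}$ users, identical channels, unit rates and no interference, such that:
\begin{enumerate}
\item $\mathcal R$ contains a vector with $r_1=q^{-2}$, but every protocol has $r_1\le11q^{-3}$;
\item every schedule $x$ of depth at most $J$ with sensing loads at most $1$ has $r_1(x)\le4(q+1)(2/N)^{1/(2J)}$.
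\end{enumerate}
\end{thm}

Appendix \ref{app:gap} contains the proof. Since $q=\Theta(\log N/\log\log N)$, the first part shows that the ratio between the two bounds of Theorem \ref{thm:cap} is optimal for $\mathcal R$ up to $O(\log\log N)$. In the same instance, user $1$ can obtain $q^{-2}/(90H)$ by Theorem \ref{thm:cap}. The second part thus shows that a schedule needs depth $\Omega(\log N/\log\log N)$ to come within a polylogarithmic factor of the optimum.

\subsection{Comparison with the One-Step Nash Policy}

In the policy of \cite{CGYZ}, a user estimates the idle probability of channel $m$ by $\omega_m=1-\mu_m$, $\lambda_m$ or $\gamma_m$, according as $m$ was reported idle, reported busy, or not reported in the previous slot. We count a user's own observation among the reports. With contention probability $p$ and $j$ interfering users on its channel, its payoff is $\omega_mB_m^np(1-p)^j$. In every slot the users play a pure Nash equilibrium of this game.

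Myopic play is known to be poor for a single user when the channel dynamics differ \cite{GMS}. With several users it can fail under identical dynamics, because they all explore the same few channels.

\begin{prop}\label{prop:nash}
Let the social graph be complete, let every user have fewer than $\kappa$ interfering users, and let $p\in(0,1)$. There are $N$ channels with identical dynamics and rates in $[1,2]$ on which every one-step Nash policy gives each user at most $4\kappa p/N$. Another policy, with the same contention probability and no relaying, gives each user at least $p(1-p)^{\kappa-1}/7$. For fixed $\kappa$ and $p$, the ratio is $\Omega(N)$.
\end{prop}

\begin{proof}
Take $\gamma_m=1/N$ and $\rho_m=1/2$. Choose rates $B_m^n=B_m\in[1,2]$ so that two channels never have the same index $\omega_mB_m$. All users see the same indices. At an equilibrium each user is on one of the $\kappa$ channels of highest index, because one of those is free of its interfering users.

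By induction, only the $2\kappa$ channels of highest rate are ever used. Indeed, if $N>2\kappa$, at least $\kappa$ of them are unreported in each slot, and these have higher indices than all the remaining channels. Each throughput is therefore at most $2p\cdot2\kappa/N$.

For the other policy, user $n$ senses channel $n$ in odd slots. In even slots everyone chooses the lowest-numbered channel just reported idle, if there is one. Such a channel exists with probability at least $1-1/e$ and stays idle with probability at least $1/2$. Each throughput is at least $\frac14(1-1/e)p(1-p)^{\kappa-1}$.
\end{proof}

\subsection{Scope of the Results}

The upper bound in Theorem \ref{thm:cap} also applies when relaying is forbidden. Our protocols do use relaying, except on the complete social graph, with at most $N$ recommendations per link, direction and slot. They assume cooperation and known statistics, and we do not claim that they are equilibria. The constants have not been optimized.

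The trade-off between time and ratio in Theorem \ref{thm:alg} resembles that for directed Steiner trees, where a polynomial-time polylogarithmic approximation has recently been excluded under a complexity assumption \cite{Belgi}. We have not proved the corresponding hardness for spectrum access.

\section{Conclusion}

We have characterized the capacity region of DSA with relayed social recommendations within a factor $O(\log N)$, for arbitrary social graphs, unit disk interference and heterogeneous two-state channels. Randomly launched recommendation trees attain this bound, and they lead to approximation algorithms for weighted sum throughput. It remains open whether a polylogarithmic ratio can be attained in polynomial time, and what the capacity is when each link carries only one recommendation per slot.

\appendices

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

\emph{Refreshes and discoveries.} If $\rho_m>0$, we generate channel $m$ as follows. Slot $1$ is a \emph{refresh}, and each later slot is a refresh independently with probability $1-\rho_m$. At a refresh the state is drawn independently, and is idle with probability $\gamma_m$. In other slots it does not change. This gives the required transition probabilities. If $\rho_m=0$, we keep the original chain and call every slot a refresh.

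An access is a \emph{hit} if it finds its channel idle. The \emph{predecessor} of an access $e=(n,t)$ that senses $m$ is the latest access in its cone that senses $m$, if there is one. Ties are broken by user index. We call $e$ an \emph{heir} of its predecessor $(u,s)$ if the latter is a hit and $m$ has no refresh in $(s,t]$. Every heir is a hit. A hit that is not an heir is a \emph{discovery}. Each hit descends, through zero or more heir links, from exactly one discovery.

\emph{Locality.} Consider two realizations with the same seed, the same states of all channels other than $m$, and the same states of $m$ up to slot $s$. Suppose that, in the first, no access in the cone of $e$ senses $m$ after slot $s$. Then the two realizations have the same recommendations throughout the cone of $e$, and the same decision at $e$. This follows by induction on time, since the cone of $e$ contains the cone of each of its members.

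\emph{The rate of discoveries.} Let $\rho_m>0$ and $e=(n,t)$. Let $E_{m,s}$ be the event that $e$ senses $m$ and has its predecessor in slot $s$, where $s=0$ means that it has none. By locality, $E_{m,s}$ is independent of the refreshes and draws of $m$ after slot $s$. On $E_{m,s}$, a discovery requires a refresh in $(s,t]$, and the last such refresh must draw the idle state. Hence
\begin{equation}\label{eq:disc}
\Pr(e\text{ is a discovery}\mid E_{m,s})\le\gamma_m,\qquad
\Pr(e\text{ is an heir}\mid E_{m,s})\le\rho_m^{t-s}.
\end{equation}
If $\rho_m=0$, the channel is idle with probability at most $\max\{\lambda_m,1-\mu_m\}=\lambda_m\le2\gamma_m$ given the whole past. In both cases,
\begin{equation}\label{eq:root}
\Pr(e\text{ is a discovery on }m)\le2\gamma_m\Pr(e\text{ senses }m).
\end{equation}

\emph{The tree of a discovery.} Let $o=(u,t_0)$ be a discovery on $m$ with $t_0\le L$. Let $\ell(o)$ be the number of consecutive slots after $t_0$ in which $m$ has no refresh. If $\rho_m=0$, let $T(o)$ consist of $o$ alone, marked if it transmits successfully.

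If $\rho_m>0$, form the \emph{frozen} realization by cancelling all refreshes of $m$ after $t_0$ and running the protocol again. Let $T(o)$ consist of $o$ and its descendants in slots up to $L$ in the frozen realization, joined by heir links. An access $(n,t)$ becomes the node $(n,t-t_0)$, and is marked if it transmits successfully in that realization. A predecessor lies in the cone, and a cell has at most one success per channel and slot. So $T(o)$ is a recommendation tree.

Whether $o$ is a discovery on $m$, and the tree $T(o)$, are determined by the seed, the other channels, and the history of $m$ up to $t_0$. Given these, $\Pr(\ell(o)\ge a)=\rho_m^a$. When $\ell(o)\ge a$, the real and frozen realizations agree up to slot $t_0+a$. This has two consequences, both of which are trivial if $\rho_m=0$.
\begin{itemize}
\item[(A)] The real descendants of $o$ in slots up to $L$, including $o$, are exactly the nodes of $T(o)$ of age at most $\ell(o)$. The successful ones are the marked ones.
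\item[(B)] If $e\in T(o)$ is not the root and $\tau(\bar e)\le\ell(o)$, then the access $e$ really senses $m$, and its real predecessor is $\bar e$.
\end{itemize}
For (A), note that a chain of heir links cannot cross a refresh. For (B), apply locality with the frozen realization as the first one and with $s$ the slot of $\bar e$.

\emph{The schedule.} For each tree $T$ on $m$, put
\[
x_T=\frac{1}{L\gamma_m}\,\mathbb E\big[\#\{\text{discoveries }o\text{ on }m\text{ in slots }1,\dots,L\text{ with }T(o)=T\}\big].
\]
All ages are below $L$, so $x$ has finite support. By (A), the expected earnings of user $n$ in the first $L$ slots are $Lr_n(x)$. Dividing (\ref{eq:root}) by $L\gamma_m$ and summing over channels and over the accesses of $n$ gives $\sigma_n^0(x)\le2$.

Next, $L\sigma_n^+(x)$ is the expected number of pairs $(o,e)$ as in (B) with $u(e)=n$. By (A) and (B), the access $e$ determines $o$, namely as the discovery from which its real predecessor descends. There are thus at most $L$ such pairs, and $\sigma_n^+(x)\le1$.

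Finally, by (A), $L\gamma_m$ times the left side of (\ref{eq:tail}) is the expected number of successes in cell $C$ on channel $m$, in the first $L$ slots, whose discovery lies at least $a$ slots earlier. A slot $t$ has at most one such success. It requires $t>a$, that $m$ be idle in slot $t-a$, and that there be no refresh in $(t-a,t]$. This has probability at most $\gamma_m\rho_m^a$. Summing over $t\le L$ proves (\ref{eq:tail}). \qed

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Let $b=q^2$. Take a complete $b$-ary tree of height $q$ with user $1$ at the top, and call its vertices \emph{tree users}. Give each leaf $b^q$ further friends of degree one, called \emph{scouts}. There are $b^{2q}$ scouts, and $b^{2q}\le N\le2b^{2q}$. Place all users far apart. Take $b^{2q}$ channels, each with $\rho=1/b$ and $\gamma=b^{-q}\le\rho^2$.

\emph{A point of $\mathcal R$.} Assign each scout its own channel. On that channel, use at rate $1$ the path from the scout to user $1$, with ages $0,1,\dots,q+1$ and only the last node marked. These trees are short and have depth $q+1\le H$. All cell loads are at most $1$. A scout has sensing load $1$, and a tree user of height $i$ has sensing load $b^{i+q}\gamma\rho^i=1$. The throughput of user $1$ is $b^{2q}\gamma\rho^{q+1}=\rho=q^{-2}$.

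\emph{The bound for all protocols.} We use the terms of Appendix \ref{app:decomp}. By (\ref{eq:disc}), an access is a hit with probability at most $\gamma+\rho\le2\rho$. Call a hit of a non-leaf tree user $v$ in slot $t$ \emph{direct} if a child of $v$ had a hit on the same channel in slot $t-1$ and that channel is not refreshed in slot $t$.

Any other hit of $v$ is a discovery, or an heir of an access at least two slots old, or an heir of a hit of $v$ or its parent in slot $t-1$. Such a hit therefore occurs with probability at most $\gamma+\rho^2+2\cdot2\rho\cdot\rho\le6\rho^2$.

Trace a hit of user $1$ in a slot $t>q$ down the tree through direct hits. The trace may stop at a non-direct hit at some depth $j<q$, in slot $t-j$, whose channel is not refreshed in the next $j$ slots. This case has probability at most
\[
\sum_{j=0}^{q-1}b^j\cdot6\rho^2\cdot\rho^j=\frac{6\rho}{q}.
\]
Otherwise the trace reaches a leaf. Let $A_0$ be the set of leaves. Let $A_{i+1}$ consist of the parents of members of $A_i$ whose chosen channel in slot $t-q+i+1$ is not refreshed in that slot. In this second case, $A_q\ne\emptyset$.

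To bound this probability, declare each non-leaf tree user \emph{open} with probability $\rho$, independently of everything else. Let $\phi(A)$ be the probability that some member of $A$ has all its proper ancestors open. Let $P$ be the set of parents of members of $A_i$, and let $W$ be the set of users of height $i+1$ whose proper ancestors are all open.

Condition on $W$, the seed, and the history before slot $t-q+i+1$. The users in $P\cap W$ choose at most $|P\cap W|$ distinct channels in that slot. So $A_{i+1}$ meets $W$ with probability at most $1-(1-\rho)^{|P\cap W|}$. Averaging this bound over $W$ gives exactly $\phi(A_i)$. Hence $\mathbb E\phi(A_{i+1})\le\mathbb E\phi(A_i)$, and
\[
\Pr(A_q\ne\emptyset)\le\phi(A_0)=\rho\,y_{q-1},\qquad\text{where}\quad y_0=1,\quad y_{j+1}=1-(1-y_j/b)^b .
\]
This is the survival recursion of a critical branching process, which we estimate in the usual way. As $b\ge4$, Bonferroni's inequality gives
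\[
y_{j+1}\le y_j-\tfrac38y_j^2+\tfrac16y_j^3\le y_j-\tfrac15y_j^2 .
\]
Thus $1/y_{j+1}\ge1/y_j+1/5$ and $y_{q-1}\le5/q$. User $1$ therefore has a hit with probability at most $11\rho/q$, which proves the first part.

\emph{The bound for depth $J$.} Let $e$ be a node whose user $v$ is a tree user. The marks of user $1$ at or below $e$ have distinct ages, each at least $\tau(e)+d(v,1)$. They contribute at most $2\gamma\rho^{\tau(e)+d(v,1)}$ to $r_1(T)$. Moreover, $\sum_v\rho^{d(v,1)}=q+1$, where the sum is over tree users. Since $\sigma_v^0(x)\le1$, recommendation trees rooted at tree users contribute at most $2(q+1)\gamma$ in total.

In a recommendation tree rooted at a scout, consider the path to a mark of user $1$. After its last scout, at most $J$ edges span more than $q$ slots. So the path contains a node $e$, at a tree user $v$, with $\tau(e)-\tau(\bar e)>q/J$. The marks of user $1$ at or below such a node contribute at most $2\rho^{q/J+d(v,1)}$ times its sensing charge $\gamma\rho^{\tau(\bar e)}$. Since $\sigma_v^+(x)\le1$, these trees contribute at most $2(q+1)\rho^{q/J}$ in total. The second part follows from $\gamma=\rho^q\le\rho^{q/J}\le(2/N)^{1/(2J)}$. \qed

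\end{document}
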